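# On Removing Heavy-user Bias with Pre-experiment Logs

Claude

*Autonomous unpublished manuscript*

## Abstract

Short A/B tests over-represent heavy users. If activity levels are unrestricted and only the $k$ days of the test are used, no adjustment based on $N$ users is uniformly consistent beyond a horizon of order $k\min(k,\log N)$. We show that pre-experiment activity logs remove this barrier, even when the treatment causes novelty effects, churn and changes in visit frequency.

Our model has independent, arbitrarily heterogeneous users with geometric waiting times. Behavior changes with the number of exposures, and each visit probability either stays within a fraction $\eta<1$ of the user's baseline or drops to zero. We study bounded $T$-day metrics that depend on a fixed number $m$ of initial visits. These cover the usual per-user averages when behavior settles after $m$ exposures.

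Given $T$ days of logs, we construct an explicit estimator and prove a matching lower bound. For fixed $\eta>0$, the minimax error is
$$
\rho^{(1+o(1))\min\left\{k,\ \frac{\log N}{2\log(T/k)}\right\}},\qquad \rho=\frac{\eta}{1+\sqrt{1-\eta^2}},
$$
as $T/k$ and the minimum in the exponent tend to infinity. For a given accuracy, the required duration thus does not depend on the horizon, and the required number of users is polynomial in $T/k$.

## 1 Introduction

An A/B test compares two versions of a product on the users who happen to visit while it runs. The resulting decision applies to all users and lasts much longer. A recent report by experts from fifteen online platforms takes the prediction of a six-month effect from a seven-day test as its canonical problem, and lists the over-sampling of active users among its open challenges [14].

Wang, Gupta, Lu, Mahmoudzadeh and Liu [17] analyzed this *heavy-user bias*. For the scaled single average and a smooth distribution of activity, they found a leading bias term of order $1/k$ and removed it with a jackknife over days. They assumed that the treatment does not change how often users visit. They also asked how heavy-user bias combines with other threats to external validity, such as the novelty effect.

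Better adjustments of the same data cannot reach distant horizons. Even without novelty or changes in activity, a $T$-day result can be estimated consistently over all activity distributions only if $T=o(k\min\{k,\log N\})$ [19]. The duration must therefore exceed $\sqrt T$, and the number of users must be exponential in $T/k$.

Platforms also hold each user's earlier activity. These logs contain no treated observation, but we show that they remove both obstacles. We assume that users change from one exposure to the next, that waiting times are geometric, and that visit probabilities either change by at most a fraction $\eta<1$ or drop to zero. For bounded metrics of the first $m$ visits, with $m$ and $\eta$ fixed, $T\ge 2k$ and $T$ days of logs, error $\varepsilon$ is then attainable with
$$
k=O(\log(1/\varepsilon))\ \text{days}\qquad\text{and}\qquad N=(T/k)^{O(\log(1/\varepsilon))}\ \text{users}.
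$$
We also find the exact asymptotic exponent of the minimax error for $\eta>0$, and its exact order for $\eta=0$.

Section 2 reviews earlier work and states the assumptions. Section 3 bounds the error that no estimator can avoid, constructs an estimator, and derives the minimax rate. Section 4 discusses limitations and open questions.

## 2 Preliminaries

### 2.1 External validity and heavy-user bias

Consider users who visit about once a month. Feature A lowers everyone's daily return probability by 10%. Feature B drives away 10% of the users who see it and leaves the others unchanged. The two features have the same next-day return rate. Within a year, almost everyone returns under A, but only about 90% return under B. A two-week test misses most of these users and sees most of the others only once.

The closest results concern extrapolation without logs. The jackknife over sampling occasions appears in capture–recapture [2], and Orlitsky, Suresh and Wu [12] established a logarithmic limit on predicting unseen species. Zhang, Wen and Chen [19, Theorem 4] consider $N$ independent units, each with $k<T$ Bernoulli trials and a success probability $p$ drawn from an unrestricted distribution. As $N,T\to\infty$, the minimax expected absolute error for $\mathbb E(1-p)^T$ tends to zero if and only if
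$$
T=o(k\min\{k,\log N\}). \tag{1}
$$
Here $\mathbb E(1-p)^T$ is the fraction of users missed by a $T$-day test.

Other approaches to long-term effects use surrogates [1], observed Markov states [15], or parametric learning curves [7, 9]. We use none of these. Pre-experiment data commonly serve to reduce variance [4], whereas here they are needed for identification.

Several ingredients of our method are classical. Weighting respondents by their past availability goes back to Politz and Simmons [13], and the simplest case of our estimator is a form of Kac's return-time identity [8]. Farias et al. [5] expand long-run effects in the difference between treated and control dynamics. Signed weights for unseen events are due to Good and Toulmin [6]. Pairing polynomial approximation with moment matching follows [10, 3, 18]. What we add is an unbiased way to carry out the approximation at each user's own unknown scale, with guarantees that hold at every horizon.

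### 2.2 Notations and assumptions

We describe one arm of the test. A treatment effect is the difference between two arms.

| Notation | Explanation |
|---|---|
| $N$ | number of users in the arm, whether or not they appear |
| $k,\ T,\ \lambda$ | test duration, target horizon, and $\lambda=T/k\ge1$ |
| $p$ | a user's daily visit probability before the test |
| $q_i$ | her daily visit probability after $i-1$ exposures |
| $G_i,\ t_i$ | waiting time for visit $i$, and its day $t_i=G_1+\dots+G_i$ |
| $y_i\in[-1,1]$ | outcome of visit $i$ |
| $n_T$ | number of visits on days $1,\dots,T$ |

**Assumption 1 (super population).** Users are independent and do not interfere. Their types $(p,(q_i)_{i\ge1},(y_i)_{i\ge1})$ are drawn from a common unknown distribution.

**Assumption 2 (exposure-driven behavior).** Given the type, the $G_i$ are independent, and $P(G_i=s)=q_i(1-q_i)^{s-1}$ for $s\ge1$. If $q_i=0$, then $G_i=\infty$.

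**Assumption 3 (bounded change).** For a known $\eta\in[0,1)$ and every $i$, either $|q_i-p|\le\eta p$ or $q_i=0$.

**Assumption 4 (logs).** Given the type, the activity indicators of the $T$ days before the test are i.i.d. Bernoulli$(p)$ and independent of the $G_i$. We observe these indicators and all pairs $(t_i,y_i)$ with $t_i\le k$.

**Remark 1.** The distribution of types is otherwise arbitrary. A novelty effect is a dependence of $y_i$ on $i$, habit formation is a dependence of $q_i$ on $i$, and churn is $q_i=0$. All three may be correlated with each other and with $p$. The activity model of [17] is the case $q_i=p$.

Throughout, we fix an integer $m\ge1$ and a number $\eta_0<1$, and assume $\eta\le\eta_0$. The positive constants $c,C,C_0,C_1$ depend only on $m$ and $\eta_0$. The values of $c$ and $C$ may change between lines. We put $0^0=1$ and
$$
\rho=\frac{\eta}{1+\sqrt{1-\eta^2}},\qquad \nu_J=\frac{\lambda^{J+m/2}}{\sqrt N}.
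$$
Note that $\eta/2\le\rho\le\eta$. We use two standard expansions from the theory of Chebyshev polynomials (see [11]):
$$
\cos^j\varphi=\sum_{r=0}^{j}\gamma_{j,r}\cos r\varphi,\qquad \gamma_{j,r}\ge0,\quad\sum_r\gamma_{j,r}=1, \tag{2}
$$
$$
\sum_{j\ge0}\eta^j\cos^j\varphi=\frac1{1-\eta\cos\varphi}=\frac{1+2\sum_{r\ge1}\rho^r\cos r\varphi}{\sqrt{1-\eta^2}}. \tag{3}
$$

## 3 Methodology

### 3.1 Metrics and point estimation

A *metric of depth $m$* is a measurable function $M\in[-1,1]$ of the list $\{(t_i,y_i):i\le m,\ t_i\le T\}$ that vanishes on the empty list. Examples are appearing, $\mathbf 1\{t_1\le T\}$, returning, $\mathbf 1\{t_2\le T\}$, and the $m$-th outcome, $y_m\mathbf 1\{t_m\le T\}$. The estimand is $\theta=\mathbb EM$.

Three common metrics can depend on arbitrarily many visits:
$$
M_{\rm scaled}=\frac1T\sum_{i\le n_T}y_i,\qquad M_{\rm double}=\frac1{\max(n_T,1)}\sum_{i\le n_T}y_i,\qquad M_{\rm active}=\mathbf 1\{\text{a visit on day }T\}.
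$$
The first two are the scaled single average and the double average of [17]. Write $q=(q_i)_{i\ge1}$. We say that a population *settles at $m$* if $q_i=q_m$ and $\mathbb E(y_i\mid p,q)=\mathbb E(y_m\mid p,q)$ for all $i\ge m$.

**Lemma 1.** *For each of these three metrics, there is a metric of depth $m$ with the same mean in every population that satisfies Assumptions 1–2 and settles at $m$.*

*Proof.* Given $(p,q)$, the outcomes are independent of the visit days. Condition also on $t_1,\dots,t_{m-1}$, with $t_0=0$. If $t_{m-1}\ge T$, we leave the metric unchanged. Otherwise put $s=T-t_{m-1}$. The number of later visits is $X\sim\mathrm{Bin}(s,q_m)$.

For $M_{\rm active}$, use $\mathbf 1\{G_m=1\}$. For $M_{\rm scaled}$, replace the sum of the later outcomes by $s\,y_m\mathbf 1\{G_m=1\}$. The result lies in $[-1,1]$ because $m-1+s\le T$. Both replacements preserve the mean.

For $M_{\rm double}$ with $m=1$, use $y_1\mathbf 1\{t_1\le T\}$. For $m\ge2$,
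$$
\mathbb E\frac{m-1}{m-1+X}=(m-1)\int_0^1z^{m-2}\{z+(1-z)(1-q_m)\}^s\,dz=\mathbb E(1-q_m)^K,
$$
where $z\sim\mathrm{Beta}(m-1,1)$ and $K\mid z\sim\mathrm{Bin}(s,1-z)$. Put $f(g)=P(K\ge g)$, which vanishes for $g>s$. The expected total weight of the later outcomes is then $\mathbb Ef(G_m)$. Hence
$$
\{1-f(G_m)\}\frac{y_1+\dots+y_{m-1}}{m-1}+f(G_m)\,y_m
$$
has the required mean. ∎

We study the minimax error
$$
\mathcal R=\sup_{M\text{ of depth }m}\ \inf_{\hat\theta}\ \sup\ \mathbb E|\hat\theta-\mathbb EM|,
$$
where the inner supremum is over populations satisfying Assumptions 1–4. We write $\mathcal R_{\rm double}$ for the minimax error for $\mathbb EM_{\rm double}$ over those populations that also settle at $m$. By Lemma 1, $\mathcal R_{\rm double}\le\mathcal R$.

A $T$-day test usually reports $\theta/P(t_1\le T)$, the average among users who appear. This is a ratio of two estimands of our kind. Our estimator gives score zero to unseen users, so the ratio can be computed without knowing $N$.

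### 3.2 Heavy-user bias that cannot be removed

We begin with the error that remains however the logs are used.

**Proposition 1.** *Under Assumptions 1–4, if $k\ge m$ and $T\ge C_0k$, then*
$$
\mathcal R\ge c\rho^{k-m+1},\qquad\text{and}\qquad \mathcal R\ge c\min\{\rho^J,\ C^{-J-1}\nu_J\}\quad(0\le J\le k-m).
$$
*For $m\ge2$, the same bounds hold for $\mathcal R_{\rm double}$. They remain true if every user's $p$ is revealed.*

*Proof.* Fix $0\le J\le k-m+1$. We may assume $\rho^J>0$. Put
$$
\kappa=\frac{4m}{1-\eta_0^2},\qquad C_0=4\kappa,\qquad p=\frac{\kappa(J+1)}T\le\frac12 .
$$

*Two populations.* Every user has baseline $p$. Draw $\varphi$ uniformly from $[0,\pi]$. Set $q_1=p(1-\eta\cos\varphi)$ and $q_i=p$ for $i\ge2$. Set $y_i=0$ for $i<m$ and $y_i=\sigma$ for $i\ge m$, where $\sigma\in\{-1,1\}$. The populations $P_+$ and $P_-$ differ only in
$$
\mathbb E_\pm(\sigma\mid\varphi)=\pm\,\delta\,\frac{(1-\eta)\cos J\varphi}{1-\eta\cos\varphi},
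$$
where $\delta\in(0,1]$ is chosen below. Both settle at $m$ when $m\ge2$.

Let $\beta_r=\eta^r\,\mathbb E(\cos^r\varphi\cos J\varphi)$. By (2), $0\le\beta_r\le\eta^r$, and $\beta_r=0$ for $r<J$. The binomial theorem gives
$$
e_s:=\mathbb E\{(1-q_1)^s\cos J\varphi\}=\sum_{r=0}^s\binom sr p^r(1-p)^{s-r}\beta_r\ge0. \tag{4}
$$
By (3), $\sum_r\beta_r=\rho^J/\sqrt{1-\eta^2}$. Applying $\eta\,d/d\eta$ to this power series gives
$$
\frac{\sum_r(r+1)\beta_r}{\sum_r\beta_r}=\frac J{\sqrt{1-\eta^2}}+\frac1{1-\eta^2}\le\frac{J+1}{1-\eta_0^2}. \tag{5}
$$

*The estimands differ.* Take $M=y_m\mathbf 1\{t_m\le T\}$ or $M=M_{\rm double}$. In either case $M=\sigma w$, where $w$ depends only on the visit days and $w\ge\mathbf 1\{t_m\le T\}/m$. The quantity $w_s=\mathbb E(w\mid G_1=s+1,\varphi)$ does not depend on $\varphi$. Therefore
$$
\mathbb E_\pm M=\pm\theta_*,\qquad \theta_*=\delta(1-\eta)\sum_{s\ge0}w_s\,p\,e_s .
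$$
Let $S=\lceil T/2\rceil$. The sum $G_2+\dots+G_m$ has mean at most $T/4$, so Markov's inequality gives $w_s\ge1/(2m)$ for $s<S$.

Next, $\sum_{s<S}\binom sr p^{r+1}(1-p)^{s-r}$ is the probability that the $(r+1)$-th success in Bernoulli$(p)$ trials occurs by trial $S$. By Markov's inequality it is at least $1-(r+1)/(pS)$. Since $pS\ge\kappa(J+1)/2$, equations (4) and (5) give
$$
\theta_*\ge\frac{\delta(1-\eta)}{2m}\sum_r\beta_r\Big(1-\frac{r+1}{pS}\Big)\ge\frac{1-\eta_0}{4m}\,\delta\rho^J. \tag{6}
$$

*The data are close.* The logs and the visit days have the same law under $P_+$ and $P_-$. The sign $\sigma$ is observed only on $V=\{t_m\le k\}$, and
$$
P(V)\le(2kp)^m\le C^{J+1}\lambda^{-m}.
$$
On $V$ we have $G_1=s+1$ for some $s\le k-m$. The other waiting times and the logs are independent of $(\varphi,\sigma,G_1)$. Given all observed activity, the mean of $\sigma$ is therefore $\pm\psi_s$, where
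$$
\psi_s=\frac{\delta(1-\eta)\,p\,e_s}{\mathbb E\{q_1(1-q_1)^s\}}.
$$
If $J=k-m+1$, then $e_s=0$ for all such $s$. The two data laws coincide, and we take $\delta=1$.

Otherwise, Jensen's inequality bounds the denominator below by $(1-\eta)p(1-p)^s$. By (4) and $kp=\kappa(J+1)/\lambda$,
$$
0\le\psi_s\le\delta\sum_{r\ge J}\binom sr(2p\eta)^r\le\delta\,\frac{(2kp\eta)^J}{J!}\,e^{2kp}\le\delta\,C^{J+1}\Big(\frac\rho\lambda\Big)^J .
$$
Two random signs with means $\pm\psi$ have squared Hellinger distance $2(1-\sqrt{1-\psi^2})\le2\psi^2$. This squared distance is subadditive over independent users, and its square root bounds total variation [16, Chapter 2]. The two $N$-user data laws are thus within total variation
$$
\Big\{2N\,P(V)\max_{s\le k-m}\psi_s^2\Big\}^{1/2}\le\frac{\delta\,C_1^{J+1}\rho^J}{2\nu_J}.
$$
We take $\delta=\min\{1,\ \nu_J/(C_1^{J+1}\rho^J)\}$.

In both cases the total variation is at most $1/2$. Every estimator then satisfies
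$$
\mathbb E_+|\hat\theta-\theta_*|+\mathbb E_-|\hat\theta+\theta_*|\ge\theta_*,
$$
and (6) completes the proof. ∎

**Remark 2.** Many features cannot affect a user before she first sees them, so that $q_1=p$. Exchanging the roles of $G_1$ and $G_2$ in the proof gives the same bounds under this restriction. This requires $m\ge2$ for $\mathcal R$ and $m\ge3$ for $\mathcal R_{\rm double}$.

### 3.3 Bias-adjusted estimator

By chance, a few light users make several visits in quick succession during the test. Under Assumption 2, their outcomes are those they would have had at their usual pace. We stretch their records by inserting blocks of empty days, and use each user's own log to weight the insertions. An empty block has a different probability under treatment than in the log. We correct this with a polynomial in the relative difference, which can be estimated without bias once it is multiplied by the log weights.

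**Blocks.** Fix an order $0\le J\le k-m$, and put
$$
d=\lfloor k/(J+m)\rfloor,\qquad D=\lfloor T/d\rfloor .
$$
Write each finite waiting time as $G_i=dA_i+B_i$, with $A_i\ge0$ and $1\le B_i\le d$.

Cut the log into blocks of $d$ days, going backwards from the start of the test. A block is empty with probability $v=(1-p)^d$ and active with probability $u=1-v$. Let $H_s$ count the active blocks among the latest $s$. For $0\le\alpha\le s\le D$, define
$$
U(s,\alpha)=\binom s\alpha^{-1}\mathbf 1\{H_s=\alpha\},\qquad\text{so that}\qquad \mathbb E\{U(s,\alpha)\mid\text{type}\}=u^\alpha v^{s-\alpha}. \tag{7}
$$

**Increments.** For $n\le m$, let $g_n(G_1,\dots,G_n;y)$ be the value of $M$ on the first $n$ visits minus its value on the first $n-1$ visits. Set $g_n=0$ if $t_n>T$. Then $M=\sum_{n\le m}g_n$ and $|g_n|\le2$, and $g_n$ uses only the outcomes $y_1,\dots,y_n$.

**Polynomials.** For a given $n$, the letters $a,h,j,l,r$ now denote vectors of $n$ nonnegative integers. Inequalities between them are coordinatewise. We write $|j|=\sum_i j_i$, $x^j=\prod_i x_i^{j_i}$ and $\binom aj=\prod_i\binom{a_i}{j_i}$.

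Let $\mathsf T_s$ be the Chebyshev polynomial with $\mathsf T_s(\cos\varphi)=\cos s\varphi$. For $\eta>0$, define the coefficients $c_{j,l}$ by
$$
Q_j(x)=\eta^{|j|}\sum_{r\le j,\ |r|\le J}\ \prod_{i=1}^n\gamma_{j_i,r_i}\,\mathsf T_{r_i}(x_i/\eta)=\sum_{l\le j,\ |l|\le J}c_{j,l}\,x^l .
$$
By (2), dropping the restriction $|r|\le J$ would give exactly $x^j$. For $\eta=0$, put $Q_0=1$ and $Q_j=0$ for $j\ne0$.

> **Algorithm 1. Bias-adjusted estimator of order $J$**
>
> 1. For each user and each $n\le m$, let $E_n$ be the event that $G_1,\dots,G_n$ are finite and $A=(A_1,\dots,A_n)$ satisfies $|A|\le J$. Write $B=(B_1,\dots,B_n)$.
> 2. Off $E_n$, set $\hat g_n=0$. On $E_n$, set
> $$
> \hat g_n=\sum_{\substack{A\le l\le j\le a\\ |l|\le J,\ |a|\le D}}(-1)^{|l-A|}\binom aj\binom lA\,c_{j,l}\;g_n(da+B;y)\;U(|a-A|,\,|j-l|).
> $$
> 3. Return $\hat\theta_J$, the average of $\sum_{n\le m}\hat g_n$ over the $N$ users.

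On $E_n$ we have $t_n\le d(J+n)\le k$, so the algorithm uses only observed data.

**Proposition 2.** *Under Assumptions 1–4, for every metric of depth $m$, every $T\ge k$ and every $0\le J\le k-m$,*
$$
|\mathbb E\hat\theta_J-\theta|\le C(J+1)^{m-1}\rho^{J+1},\qquad \{\operatorname{Var}(\hat\theta_J)\}^{1/2}\le C^{J+1}\nu_J .
$$

*Proof.* Fix $n\le m$ and condition on the type. If $q_i=0$ for some $i\le n$, then $g_n=\hat g_n=0$. We may therefore assume that $q_1,\dots,q_n$ are positive, and hence so is $p$.

Put $v_i=(1-q_i)^d$. The function $F(z)=1-(1-z)^d$ is increasing and concave on $[0,1]$, with $F(0)=0$. So $F(q_i)/F(p)$ lies between $1$ and $q_i/p$, and
$$
v_i=v+ux_i\quad\text{with}\quad|x_i|\le\eta . \tag{8}
$$
For $b\in\{1,\dots,d\}^n$, let $\pi(b)=\prod_iq_i(1-q_i)^{b_i-1}$. Then
$$
P(A=a,\ B=b)=\pi(b)\prod_iv_i^{a_i},\qquad \sum_b\pi(b)=\prod_i(1-v_i)\le(2u)^n. \tag{9}
$$

*Bias.* Expanding $\prod_i(v+ux_i)^{a_i}$ gives
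$$
\mathbb Eg_n=\sum_b\pi(b)\sum_{|a|\le D}g_n(da+b;y)\sum_{j\le a}\binom aj u^{|j|}v^{|a-j|}\,x^j. \tag{10}
$$
For $l\le j\le a$, the identity $ux_i=v_i-v$ gives
$$
u^{|j|}v^{|a-j|}x^l=\sum_{h\le l}(-1)^{|l-h|}\binom lh\,u^{|j-l|}\,v^{|a-h|-|j-l|}\prod_iv_i^{h_i}.
$$
Now sum over the values $h$ of $A$ and $b$ of $B$, using (7), (9) and the independence of the log. This shows that $\mathbb E\hat g_n$ equals the right side of (10) with $x^j$ replaced by $Q_j(x)$.

The negative binomial series gives $\sum_{a\ge j}\binom aj u^{|j|}v^{|a-j|}=u^{-n}$. This cancels the factor $u^n$ in (9), which is why the bound involves neither $p$ nor $T$:
$$
|\mathbb E\hat g_n-\mathbb Eg_n|\le2^{n+1}\sum_j|x^j-Q_j(x)|\le2^{n+1}\sum_{|r|>J}\ \prod_{i=1}^n\Big(\sum_{s\ge r_i}\eta^s\gamma_{s,r_i}\Big).
$$
The second inequality uses $|\mathsf T_s|\le1$ on $[-1,1]$. By (3), the $i$-th factor is at most $2\rho^{r_i}/\sqrt{1-\eta^2}$. At most $(s+1)^{n-1}$ vectors $r$ have $|r|=s$. The bias is therefore at most
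$$
C\sum_{s>J}(s+1)^{n-1}\rho^s\le C(J+1)^{m-1}\rho^{J+1}.
$$
We sum over $n$ and average over types to obtain the first claim.

*Variance.* The recurrence $\mathsf T_{s+1}(z)=2z\mathsf T_s(z)-\mathsf T_{s-1}(z)$ shows that the absolute values of the coefficients of $\mathsf T_s$ sum to at most $3^s$. Hence
$$
\sum_l|c_{j,l}|\le3^J\eta^{\max(|j|-J,\,0)}. \tag{11}
$$

Fix $A\le l\le j$ with $|l|\le J$, and put $\alpha=|j-l|$. For $s\ge|j|$,
$$
\sum_{|a|=s}\binom aj=\binom{s+n-1}{|j|+n-1}\le\binom{s-|A|}{\alpha}\,\frac{(s+n)^{|l|+n-1}}{(|l|+n-1)!}. \tag{12}
$$
To check the inequality, write the two binomial coefficients as falling factorials. The $\alpha$ factors $s-|A|,\dots,s-|A|-\alpha+1$ all occur among $s+n-1,\dots,s-|j|+1$, because $|A|\le|l|$. The other $|l|+n-1$ factors are at most $s+n$. Finally, $(|j|+n-1)!\ge\alpha!\,(|l|+n-1)!$.

For the analysis, extend the log indefinitely with independent blocks. Let $W_\alpha$ be the index of the $(\alpha+1)$-th active block. If $U(s-|A|,\alpha)\ne0$, then $s<W_\alpha+J$. Summing (12) over $s$ gives
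$$
\sum_{a\ge j,\ |a|\le D}\binom aj U(|a-A|,\alpha)\le\frac{\{\min(D,W_\alpha+J)+n\}^{|l|+n}}{(|l|+n-1)!}\le\frac{(D+n)^{|l|+n/2}}{(|l|+n-1)!}\,(W_\alpha+J+n)^{n/2}.
$$
Since $d\ge k/\{2(J+m)\}$, we have $D+n\le3(J+m)\lambda$. The last fraction is thus at most
$$
3(J+m)\,e^{3(J+m)}\lambda^{J+m/2}\le C^{J+1}\lambda^{J+m/2}.
$$
Together with $\binom lA\le2^J$, this yields
$$
|\hat g_n|\le C^{J+1}\lambda^{J+m/2}\ \mathbf 1_{E_n}\sum_{j,l}|c_{j,l}|\,(W_{|j-l|}+J+n)^{n/2}. \tag{13}
$$

The sum in (13) depends only on the log, so it is independent of $E_n$. By (8),
$$
P(E_n)\le\prod_i(1-v_i^{J+1})\le\{2(J+1)u\}^n.
$$
Moreover, $W_\alpha$ is a sum of $\alpha+1$ geometric variables, each with $n$-th moment at most $n!/u^n$. Hence
$$
\mathbb E(W_\alpha+J+n)^n\le C\{(\alpha+J+1)/u\}^n.
$$
The powers of $u$ cancel again. By (11), (13) and Minkowski's inequality,
$$
(\mathbb E\hat g_n^2)^{1/2}\le C^{J+1}\lambda^{J+m/2}\sum_j\eta^{\max(|j|-J,\,0)}(|j|+J+1)^{n/2}\le C^{J+1}\lambda^{J+m/2}.
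$$
This bound is uniform over types. Summing over $n$ and averaging $N$ independent users proves the second claim. ∎

**Remark 3 (weekday effects).** Proposition 2 also holds, for $J\le k/7-m$, when each user has her own weekly profiles $p(\cdot)$ and $q_i(\cdot)$. We require that each $q_i$ either vanishes identically or satisfies $|q_i-p|\le\eta p$ on every weekday. The outcome $y_i$ may also depend on the weekdays of the first $i$ visits.

Take $d=7\lfloor k/\{7(J+m)\}\rfloor$. Inserting blocks then preserves weekdays, and the probability of an empty block does not depend on where it starts. So (9) holds with a different $\pi$ of the same total mass. Equation (8) holds because $1-\prod_t(1-z_t)$ is increasing in each coordinate and concave along rays from the origin. The rest of the proof is unchanged.

**Remark 4 (larger changes).** Suppose only that each nonzero $q_i$ lies in $[p/\Gamma,\Gamma p]$, for an integer $\Gamma\ge2$. Merge the log days in groups of $\Gamma$. The merged log has rate $p'=1-(1-p)^\Gamma$, which satisfies
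$$
(1-e^{-1})\min(1,\Gamma p)\le p'\le\Gamma p .
$$
Thus $q_i/p'\in[\Gamma^{-2},1.6]$. Proposition 2 applies with $\eta=1-\Gamma^{-2}$ and $\Gamma T$ days of logs.

### 3.4 Minimax rate

Combining the two propositions gives our main result.

**Theorem 1.** *Under Assumptions 1–4, let $k\ge m$ and $T\ge C_0k$. The following statements hold for $\mathcal R$, and also for $\mathcal R_{\rm double}$ when $m\ge2$.*

*(a) At every such horizon $T$,*
$$
c\rho^{k-m+1}\le\lim_{N\to\infty}\mathcal R\le Ck^{m-1}\rho^{k-m+1}.
$$

*(b) If $\eta=0$, which still permits novelty and churn, then $\hat\theta_0$ is exactly unbiased, and*
$$
\mathcal R\asymp\min\Big\{1,\ \sqrt{(T/k)^m/N}\Big\}.
$$

*(c) With constants that may also depend on $k$, but not on $N$, $T$ or $\eta$,*
$$
\mathcal R\asymp\Lambda:=\min\Big\{1,\ \min_{0\le J\le k-m}\Big(\rho^{J+1}+\sqrt{(T/k)^{m+2J}/N}\Big)\Big\}.
$$

*(d) Fix $\eta>0$ and put*
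$$
J_*=\min\Big\{k,\ \frac{\log N}{2\log(T/k)}\Big\}.
$$
*Along any sequence of $(N,k,T)$, we have $\mathcal R\to0$ if and only if $J_*\to\infty$. If $J_*\to\infty$ and $T/k\to\infty$, then*
$$
\mathcal R=\rho^{(1+o(1))J_*}.
$$

*Proof.* The estimator $0$ gives $\mathcal R\le1$, and $\mathcal R$ is nonincreasing in $N$. Part (a) follows from Proposition 1 and from Proposition 2 with $J=k-m$. Part (b) follows from both propositions with $J=0$.

The upper bound in (c) is Proposition 2. For the lower bound, let $J\le k-m$ be the first order with $\nu_J\ge\rho^{J+1}$. If there is none, then $\Lambda\le2\rho^{k-m+1}$. Otherwise $\Lambda\le2\nu_J$. We also have $\Lambda\le2\rho^J$, by using order $J-1$, or $\Lambda\le1$ if $J=0$. Proposition 1 applies in each case.

For (d), suppose that $J_*\to\infty$. Then each fixed $J$ is eventually admissible and has $\nu_J\to0$, so Proposition 2 gives $\mathcal R\to0$. Conversely, suppose that $J_*\le J$ along a subsequence, for a fixed integer $J$. For each term, either $k-m+1\le J$, or $J\le k-m$ and $\nu_J\ge1$. Proposition 1 bounds $\mathcal R$ away from zero in both cases.

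Now let $J_*\to\infty$ and $\lambda\to\infty$, and fix $\varepsilon\in(0,1)$. The order $J=\lfloor(1-\varepsilon)J_*\rfloor$ is eventually at most $k-m$. Since $\sqrt N\ge\lambda^{J_*}$, eventually
$$
C^{J+1}\nu_J\le C^{J+1}\lambda^{m/2-\varepsilon J_*}\le\rho^{J_*}.
$$
Proposition 2 gives $\mathcal R\le\rho^{(1-\varepsilon-o(1))J_*}$.

Finally, take $J=\lceil(1+\varepsilon)J_*\rceil$. If $J>k-m$, then $\mathcal R\ge c\rho^{k-m+1}\ge c\rho^J$. Otherwise $J_*<k$, so $\sqrt N=\lambda^{J_*}$, and eventually $C^{-J-1}\nu_J\ge1$. Again $\mathcal R\ge c\rho^J$. Letting $\varepsilon\to0$ completes the proof. ∎

**Remark 5.** The condition $\eta<1$ is sharp. At $\eta=1$, take $p=1/2$ for everyone, and let each user have an arbitrary constant rate $q_i=q_1\in[0,1]$. The logs then carry no information, and barrier (1) applies to the metric $\mathbf 1\{t_1\le T\}$.

### 3.5 Worked examples

Let $\eta=0$, $m=1$ and $J=0$, and let $T$ be a multiple of $k$. For $M=y_1\mathbf 1\{t_1\le T\}$, Algorithm 1 gives each observed user the score
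$$
y_1\min\{\ell+1,\ T/k\},
$$
where $\ell$ is the number of consecutive empty $k$-day blocks just before the test. Only the date of her last earlier visit is needed.

In the first example of [17], $p$ is uniform and the effect per visit is $p$. Among users who appear within $s$ days, the effect on the double average is
$$
\frac{\int_0^1p\{1-(1-p)^s\}\,dp}{\int_0^1\{1-(1-p)^s\}\,dp}=\frac{s+3}{2(s+2)}.
$$
A 14-day test therefore targets $0.531$, while the 364-day value is $0.501$. The score above estimates the 364-day numerator without bias from the 14-day test. With $y_1$ replaced by $1$, it does the same for the denominator. Unbiasedness does not require bounded outcomes.

In their second example, the effect at visit $i$ is $\{1+1/(10i)\}p$, so behavior never settles. Let $M$ be the average of the first $\min(n_T,m)$ outcomes. Beyond visit $m$, the running mean of the effects changes by at most $(1+\log m)/(10m)$. For any $m\le k$, the estimator $\hat\theta_0$ thus has bias at most $(1+\log m)/(10m)$ for $\mathbb EM_{\rm double}$, at every horizon.

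## 4 Concluding Remarks

Under exposure-driven behavior with bounded changes in activity, $T$ days of logs let a $k$-day test determine every depth-$m$ metric at horizon $T$ up to an error exponentially small in $k$. The bound is uniform in $T$. Theorem 1(c) gives the cost in users, up to constants depending on $k$. Each visit on which the metric depends costs a factor $T/k$, and each order of correction for changed visit rates costs a factor $(T/k)^2$.

These costs are polynomial but can be large, so low orders are the most relevant in practice. We have not optimized the constants or evaluated the estimator on production data. The model also excludes interference, the arrival of new users, and non-periodic changes driven by calendar time.

Two questions seem most useful to pursue. The first is how short the logs can be. We use $T$ days, while (1) implies that consistency requires the log and the test together to be much longer than $\sqrt T$. The second is what replaces block insertion when activity comes in bursts and waiting times are not geometric.

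## References

[1] S. Athey, R. Chetty, G. W. Imbens and H. Kang. The surrogate index: Combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. *Review of Economic Studies*, 2025.

[2] K. P. Burnham and W. S. Overton. Estimation of the size of a closed population when capture probabilities vary among animals. *Biometrika* 65, 1978.

[3] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 2011.

[4] A. Deng, Y. Xu, R. Kohavi and T. Walker. Improving the sensitivity of online controlled experiments by utilizing pre-experiment data. *WSDM*, 2013.

[5] V. Farias, A. Li, T. Peng and A. Zheng. Markovian interference in experiments. *NeurIPS*, 2022.

[6] I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43, 1956.

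[7] H. Hohnhold, D. O'Brien and D. Tang. Focusing on the long-term: It's good for users and business. *KDD*, 2015.

[8] M. Kac. On the notion of recurrence in discrete stochastic processes. *Bulletin of the American Mathematical Society* 53, 1947.

[9] D. Simionato, A. Tonon, M. Wang, W. Wang, T. Gui and X. Li. Efficient multi-cohort inference for long-term effects and lifetime value in A/B testing with user learning. arXiv:2604.20777, 2026.

[10] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 1999.

[11] J. C. Mason and D. C. Handscomb. *Chebyshev Polynomials*. Chapman & Hall/CRC, 2003.

[12] A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences* 113, 2016.

[13] A. Politz and W. Simmons. An attempt to get the "not at homes" into the sample without callbacks. *Journal of the American Statistical Association* 44, 1949.

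[14] L. Sigerson, T. Cunningham, W. Chou et al. Evaluating for the long term: Learnings from industry. arXiv:2608.08043, 2026.

[15] A. Tran, A. Bibaut and N. Kallus. Inferring the long-term causal effects of long-term treatments from short-term experiments. arXiv:2311.08527, 2023.

[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[17] Y. Wang, S. Gupta, J. Lu, A. Mahmoudzadeh and S. Liu. On heavy-user bias in A/B testing. *CIKM*, 2019. arXiv:1902.02021.

[18] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62, 2016.

[19] J. Zhang, X. Wen and Y. Chen. Statistical limits and adaptive estimation of pass@N. arXiv:2612.08876, 2026.
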